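# A SHARP SAMPLE SIZE THRESHOLD FOR SEQUENTIAL CONVEX PROGRAMMING IN CONSTRAINED $L_1$ ESTIMATION WITH GAUSSIAN DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Convex Programming (SCP) converges quadratically to minimizers that are fully determined by their active constraints. In parameter estimation, its failure at other minimizers has been interpreted as protection against unreliable estimates. We show how far these two properties extend for $L_1$ estimation of $n\to\infty$ parameters from $N\gg n$ linear Gaussian measurements. We assume symmetric noise with a Lipschitz, piecewise smooth log-density, and a smooth constraint manifold of fixed codimension and bounded curvature whose mean curvature vector $H$ satisfies $n=O(\|H\|+\sqrt N)$. The estimate is then fully determined with probability $2\Phi(-\theta/2)+o(1)$, where $\theta$ is $\|H\|/\sqrt N$ times the noise scale. The number of missing active constraints is asymptotically mixed Poisson for bounded $\theta$, and close to $\theta^2/2$ as $\theta\to\infty$. For a norm constraint, the threshold is $N\asymp n^2$. Below it, with probability tending to one, the estimate is accurate but unstable under mirroring, and no sequence of full SCP steps with vertex solutions converges to a point near the true parameter. In contrast, $N\gg n$ suffices for fast local convergence with any fixed pseudo Huber loss.

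## 1. INTRODUCTION

The subject of this paper is the estimation problem
$$\min_{w\in\mathbb R^n}\ \|Aw-\eta\|_1\qquad\text{s.t.}\quad g(w)=0,\tag{1}$$
with $A\in\mathbb R^{N\times n}$ and nonlinear $g:\mathbb R^n\to\mathbb R^p$. The measurements $\eta=Aw^\circ+\nu$ come from a feasible parameter $w^\circ$ and noise $\nu$. There are $d:=n-p$ degrees of freedom. Sequential Convex Programming (SCP) linearizes $g$ and solves the resulting linear program. It is the $L_1$ version of the constrained Gauss-Newton method.

Messerer, Baumgärtner and Diehl [13] prove that SCP converges quadratically if the solution is *fully determined* by the active constraints. For (1), this means that $d$ residuals vanish. They use this to explain an experiment in which the contraction rate for the pseudo Huber loss tends to zero as the loss approaches the $L_1$-norm. For smooth losses, they also show that a repelling minimizer ceases to be a minimizer when the data are mirrored at the fitted model. Following Bock [3] and Bock, Kostina and Schlöder [4], they call such divergence desirable.

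It is natural to hope for stronger statements: that an accurate $L_1$ estimate is usually fully determined, and that the mirror test rejects only poor estimates. We show that both fail in high dimension, and we locate the transition exactly. Under Assumption 1.1 below, accuracy needs only $N\gg n$. The two desirable properties need $N\gg\|H\|^2$, where $H$ is the mean curvature vector of the feasible set. This can be as large as $N\gg n^2$.

### Outline

The Gauss-Newton method for $L_1$ problems goes back to Osborne and Watson [15]. Its quadratic convergence at strongly unique solutions was established by Cromme [7] and by Jittorntrum and Osborne [11], and extended by Burke and Ferris [6]. It is well known that nonlinear problems need not have such solutions. These deterministic results, like those in [4, 13], do not say how often they occur. For smooth losses in fixed dimension, Jennrich [10] and Osborne [14] showed that large samples make Gauss-Newton type iterations stable and fast. Pillutla et al. [16] found that noise limits the quadratic phase in an overparameterized model. To our knowledge, the threshold and the limit laws below are new.

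Section 2 relates convergence to the number of vanishing residuals and states the main theorem. Section 3 locates the KKT points, and Section 4 counts them. The count uses the Kac-Rice formula [1]. This formula has been applied to smooth empirical risks, e.g., by Maillard, Bonnaire and Biroli [12], and to spurious minima of nonsmooth ones by Wang, Díaz and Jiang [20]. We do not evaluate the Kac-Rice integral, but compare it with that of a linear regression problem in fewer variables, which has exactly one solution. Section 5 treats mirroring and the pseudo Huber loss.

### Notation and preliminaries

We translate $w^\circ$ to the origin, so that the residual is $r(w)=Aw-\nu$, and put $F(w):=\|r(w)\|_1$. The symbol $\|\cdot\|$ denotes Euclidean and operator norms. A subscript $S$ selects rows. Throughout, $\zeta$ is a standard normal variable and $\Phi$ is its distribution function.

**Assumption 1.1.** We regard a sequence of problems (1) with $n\to\infty$ and $n/N\to0$. The codimension $p\ge1$, a density $f$, and constants $K\ge1$ and $0<R\le1/K$ are fixed.

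- **(A1)** The entries of $A$ and $\nu$ are independent. Those of $A$ are standard normal and those of $\nu$ have density $f$. This density is even and positive, and $\log f$ is Lipschitz and is $C^1$ outside a finite set.
- **(A2)** The function $g$ is $C^3$, and $\nabla g$ has rank $p$ on $\mathcal M:=\{w\mid g(w)=0,\ \|w\|<R\}$. In suitable orthonormal coordinates, $\mathcal M$ is the part in this ball of the graph of a $C^3$ map $q:\{u\in\mathbb R^d\mid\|u\|<R\}\to\mathbb R^p$, with $q(0)=0$, $Dq(0)=0$ and $\|D^2q\|,\|D^3q\|\le K$.
- **(A3)** The mean curvature vector $H:=(0,\Delta q(0))$ satisfies $d\le K(\|H\|+\sqrt N)$.

Condition (A1) covers Laplace, logistic, Student and Cauchy noise, though not Gaussian noise. Condition (A3) holds if the average curvature $\|H\|/d$ is at least $1/K$, and also if $N\ge d^2/K^2$. No convexity is assumed. We define
$$\tau:=\frac1{2f(0)},\qquad t_*:=\tau\sqrt{d/N},\qquad\theta:=\frac{\tau\|H\|}{\sqrt N}.$$
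The letters $C,c$ denote positive constants independent of $n$, and "whp" means with probability tending to one. From $\|H\|\le Kd$ and (A3),
$$\theta^2=o(d),\qquad d/\sqrt N\le C(1+\theta).\tag{2}$$

Let $\mathcal T_w$ be the tangent space of $\mathcal M$ at $w$, with orthogonal projector $P_w$. Let $\mathrm{II}_w$ be the vector valued second fundamental form, so that $\|\mathrm{II}_w\|\le K$ and $H=\operatorname{tr}\mathrm{II}_0$. Both $P_w$ and $\mathrm{II}_w(P_w\cdot,P_w\cdot)$ are within $O(\|w\|)$ of their values at $0$.

For $w=(u,q(u))$, the normal component $w^\perp:=w-P_ww$ equals that of $(0,q(u)-Dq(u)u)$. Hence $\|w^\perp\|\le K\|u\|^2/2\le\|w\|/2$. Identifying $u$ with $(u,0)$, Taylor expansion gives
$$w-u=\tfrac12\mathrm{II}_0(u,u)+O(\|u\|^3),\qquad w^\perp=-\tfrac12\mathrm{II}_0(u,u)+O(\|u\|^3).\tag{3}$$

We write $f_h(x):=\mathbb Ef(x+h\zeta)$ and $\psi_h:=f_h'/f_h$ for $h\ge0$, setting $\psi_0=0$ at the finitely many exceptional points. The functions $f_h$ and $\psi_h$ are uniformly bounded. We freely use concentration on the sphere, nets, and bounds on Gaussian singular values [19]. In particular, $\|A\|\le2\sqrt N$ whp.

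### Illustrative Example

**Example 1.2.** Suppose the parameter is known to lie on a sphere of radius one, and $f(x)=e^{-|x|}/2$. Then (1) is the maximum likelihood problem. Assumption 1.1 holds, with $\tau=1$, $\|H\|=n-1$ and $\theta=(n-1)/\sqrt N$.

## 2. THE FULLY DETERMINED CASE AND THE DEFECT

A *KKT pair* $(w,s)$ consists of a point $w\in\mathcal M$ and a vector $s\in[-1,1]^N$ such that $s_i=\operatorname{sign}r_i(w)$ whenever $r_i(w)\ne0$, and such that $\Lambda:=A^\top s$ is orthogonal to $\mathcal T_w$. We associate with it
$$S:=\{i\mid r_i(w)=0\},\qquad\mathcal Z:=\mathcal T_w\cap\ker A_S,\qquad E:=\langle\Lambda,\mathrm{II}_w(\cdot,\cdot)\rangle.$$
The form $E$ is the Hessian of the Lagrangian on $\mathcal T_w$. We call $k:=d-|S|$ the *defect* of $w$.

**Lemma 2.1.** *Almost surely, $A$ has rank $n$ and every KKT pair has the following properties: $A_S$ has rank $|S|\le d$ on $\mathcal T_w$, $|s_i|<1$ for $i\in S$, and $E|_{\mathcal Z}$ is nonsingular. In consequence, $w$ is a local minimizer if and only if $k=0$ or $E|_{\mathcal Z}\succ0$, and it is then a strict one.*

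*Proof.* If $|S|=d+1$, then $A_S\mathcal M$ is a null set, which almost surely does not contain $\nu_S$. Now fix $S$ with $|S|\le d$, fix the signs $s_i$ for $i\notin S$, and choose a $C^2$ orthonormal tangent frame $U(w)$. The KKT pairs of this type are zeros of
$$\Psi(w,s_S):=\big(A_Sw-\nu_S,\ U(w)^\top A^\top s\big).\tag{4}$$
Since $s\neq0$, this map is linear and onto as a function of $(A,\nu)$. By parametric transversality, almost surely all its zeros are regular, and none has $s_i=\pm1$ for an $i\in S$. At a zero,
$$\partial\Psi=\begin{bmatrix}A_SU&0\\E&(A_SU)^\top\end{bmatrix},\qquad|\det\partial\Psi|=\det(A_SP_wA_S^\top)\,\big|\det E|_{\mathcal Z}\big|,\tag{5}$$
where empty determinants equal one. This proves the three properties.

The first two properties are the linear independence constraint qualification (LICQ) and strict complementarity for the epigraph formulation
$$\min_{w,y}\ \textstyle\sum_iy_i\qquad\text{s.t.}\quad-y\le r(w)\le y,\quad g(w)=0.\tag{6}$$
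Its reduced Hessian is $E|_{\mathcal Z}$, so the second order optimality conditions give the last claim. $\square$

From now on we work on this almost sure event. Problem (6) has $N+n$ variables and $N+n-k$ active constraints. Thus $w$ is fully determined exactly when $k=0$.

SCP takes the full steps
$$w_{j+1}\in\arg\min_w\ \|r(w)\|_1\qquad\text{s.t.}\quad g(w_j)+\nabla g(w_j)^\top(w-w_j)=0.\tag{7}$$
The methods SCQP and SQCQP of [13], applied to (6), solve the same subproblem. We adopt the convention that a *vertex solution* is taken, so that at least $d$ residuals vanish at $w_{j+1}$. This is automatic if the solution of (7) is unique.

**Proposition 2.2.** *SCP converges locally quadratically to every KKT point with $k=0$. Conversely, if a sequence of SCP iterates with vertex solutions converges to a point $\bar w$ with $\|\bar w\|<R$, then $\bar w$ is a KKT point with $k=0$.*

*Proof.* By [13, Thm. 4.9], SCP converges locally quadratically at a fully determined KKT point with LICQ and strict complementarity. Applied to (6), this is the first claim.

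For the converse, the constraints in (7) give $g(\bar w)=0$. Optimality in (7) provides subgradients $s^j$ of $\|\cdot\|_1$ at $r(w_{j+1})$ with $A^\top s^j\in\operatorname{range}\nabla g(w_j)$. Pass to a subsequence along which $s^j$ converges and the same $d$ residuals vanish. As $\nabla g(\bar w)$ has full rank, the limit is a KKT pair with $|S|\ge d$. $\square$

We can now state the main theorem. Its proof is completed in Section 4.2.

**Theorem 2.3** (Law of the defect). *Let Assumption 1.1 hold. Whp, all global minimizers of (1) lie in $\mathcal M$, and all KKT points in $\mathcal M$ have distance $(1+o(1))t_*$ from the true parameter. Furthermore:*

*(a) With probability $2\Phi(-\theta/2)+o(1)$, every local minimizer in $\mathcal M$ is fully determined. With probability $1-2\Phi(-\theta/2)+o(1)$, no KKT point in $\mathcal M$ is fully determined.*

*(b) If $\theta\to\theta_0<\infty$, the defect of any measurably chosen global minimizer converges in distribution to a Poisson variable with random mean $(\theta_0\zeta+\theta_0^2/2)_+$.*

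*(c) If $\theta\to\infty$, then whp every local minimizer in $\mathcal M$ has defect $(1+o(1))\,\theta^2/2$.*

**Example 2.4.** In Example 1.2, the probability that SCP is locally convergent at the maximum likelihood estimate tends to $1$ for $N\gg n^2$. It tends to $2\Phi(-1/2)\approx0.62$ for $N=n^2$, and to $0$ for $n\ll N\ll n^2$. In the last case about $n^2/(2N)$ active constraints are missing.

## 3. LOCATION OF THE KKT POINTS

In this section, all $o_P$ and $O_P$ terms are uniform over the KKT pairs. We begin with an expansion of Bahadur type. Such expansions, and the use of convexity to obtain them, are standard [9, 17]. We include a proof because we need all KKT points and assume only $n/N\to0$. Let
$$s^0:=-\operatorname{sign}\nu,\qquad\tilde w:=-(\tau/N)P_0A^\top s^0.$$
The vector $\tilde w$ is centered Gaussian with covariance $(\tau^2/N)P_0$.

**Lemma 3.1.** *Whp, all global minimizers lie in $\mathcal M$. Every KKT point satisfies $w=\tilde w+o_P(t_*)$.*

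*Proof.* The convex function $D(w):=F(w)-F(0)-\langle A^\top s^0,w\rangle$ is a sum of independent terms $D_i(w)$ with
$$0\le D_i(w)\le2|(Aw)_i|\,\mathbf 1\{|\nu_i|\le|(Aw)_i|\}.$$
Put $x:=\|w\|+t_*$. Then $\mathbb ED_i^j\le j!\,Cx^3(Cx)^{j-2}$ for $j\ge2$. For fixed $\varepsilon\in(0,1)$, Bernstein's inequality [5, Sec. 2.8] gives
$$\mathbb P\big(|D(w)-\mathbb ED(w)|>\varepsilon Nx^2\big)\le2\exp(-c\varepsilon^2Nt_*).$$
The ball $\|w\|\le3$ has an $\varepsilon t_*^2$-net whose cardinality has logarithm $O(n\log(1/t_*))=o(Nt_*)$. Moreover, $D$ and $\mathbb ED$ are $4N$-Lipschitz whp. Hence, whp,
$$|D(w)-\mathbb ED(w)|\le C\varepsilon N(\|w\|+t_*)^2\qquad\text{for all }\|w\|\le3.\tag{8}$$

Gaussian integration by parts gives $\nabla\mathbb ED(w)=2Nf_{\|w\|}(0)\,w$. The Hessian of $\mathbb ED$ has norm at most $2N\sup f$. We bound a subgradient of $D$ in each direction by the difference quotient with step $\sqrt\varepsilon(\|w\|+t_*)$. By (8), every KKT pair then satisfies
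$$\big\|\Lambda-A^\top s^0-2Nf_{\|w\|}(0)\,w\big\|\le C\sqrt\varepsilon\,N(\|w\|+t_*).$$

Apply $P_w$, which annihilates $\Lambda$. We have $\|P_ww\|\ge\|w\|/2$, $f_{\|w\|}(0)\ge c$, and $\|A^\top s^0\|\le CNt_*$ whp. For small $\varepsilon$ this yields $\|w\|\le Ct_*$. Now $P_w=P_0+O(t_*)$ and $2f_{\|w\|}(0)\to1/\tau$, so the same inequality yields $\|w-\tilde w\|\le(C\sqrt\varepsilon+o(1))t_*$.

Finally, $\mathbb ED\ge cN$ on the sphere $\|w\|=R/2$. So (8) gives $F>F(0)$ on this sphere whp, and by convexity also outside it. Since $0$ is feasible, global minimizers exist and lie in $\mathcal M$. $\square$

This proves the first two assertions of Theorem 2.3. For $w\in\mathcal M\setminus\{0\}$ we now put
$$t:=\|P_ww\|,\qquad v:=P_ww/t,\qquad h:=\|w^\perp\|,\qquad e:=\nu-Aw^\perp.$$
Then $r(w)=tAv-e$. For fixed $w$, the entries of $e$ are independent with density $f_h$.

**Lemma 3.2.** *There is a deterministic sequence $\varepsilon_n\to0$ such that, whp, every KKT pair satisfies*
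$$\|w\|\le2t_*,\quad|t-t_*|\le\varepsilon_nt_*,\quad\Big\|\mathrm{II}_w(v,v)-\frac Hd\Big\|\le\varepsilon_n,\quad\Big\|w^\perp+\frac{\tau^2H}{2N}\Big\|\le\varepsilon_nt_*^2,\tag{9}$$
$$\sup_{|y|\le t_*}\Big|\frac\tau N\sum_{i=1}^Ns_i\,\psi_h(e_i+ys_i)-1\Big|\le\varepsilon_n.\tag{10}$$

*Proof.* The direction $\tilde v$ of $\tilde w$ is uniform in $\mathcal T_0$, so concentration gives $\mathrm{II}_0(\tilde v,\tilde v)=H/d+o_P(1)$. Also $\|\tilde w\|=(1+o_P(1))t_*$. Thus (9) follows from Lemma 3.1 and (3).

For (10), fix $\gamma>0$ and let
$$O_\gamma(x):=\sup_{0\le h'\le\gamma,\ |y|\le2\gamma}|\psi_{h'}(x+y)-\psi_0(x)|.$$
These functions are uniformly bounded. As $\gamma\to0$, they tend to zero outside a finite set.

Whp, $\|Aw\|^2$ and $\|Aw^\perp\|^2$ are $O(d)$. So all but $o(N)$ indices satisfy $|(Aw)_i|\le\gamma$ and $|e_i-\nu_i|\le\gamma$. For such an index, $|\nu_i|>\gamma$ implies $s_i=s_i^0$. By the law of large numbers, $N^{-1}\sum_is_i\psi_h(e_i+ys_i)$ therefore differs from
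$$\mathbb E[s_1^0\psi_0(\nu_1)]=-\int\operatorname{sign}(x)f'(x)\,dx=1/\tau$$
by at most $\mathbb EO_\gamma(\nu_1)+C\gamma+o_P(1)$, uniformly in $y$. Let $\gamma\to0$. $\square$

We call a pair *typical* if it satisfies (9) and (10). The next lemma gives a single event on which all multipliers point to the same side of $\mathcal M$, up to a small error. We write $X:=\Lambda/\sqrt N$ and $\hat H:=H/\|H\|$.

**Lemma 3.3.** *Suppose $\theta$ is bounded away from zero, and fix $\gamma\in(0,1)$. With probability at least $\Phi((1-\gamma)\theta/2)-o(1)$, every KKT pair satisfies*
$$\langle X,\hat H\rangle\ge-\gamma(1+\|X\|).\tag{11}$$

*Proof.* By (A3), $d\le C\|H\|$. Hence $h_*:=\tau^2\|H\|/(2N)\ge ct_*^2$.

Let $(w^+,s^+)$ be the KKT pair for minimizing $F$ over the subspace $\mathcal T^+:=\mathcal T_0\oplus\mathbb R\hat H$. It is almost surely unique, by convexity and the proof of Lemma 2.1. The proof of Lemma 3.1 gives $w^+=\tilde w+o_P(t_*)$, since the additional Gaussian coordinate is $O_P(N^{-1/2})$. The law of $w^+$ is rotation invariant in $\mathcal T^+$. Hence, for $y:=\langle w^+,\hat H\rangle$, the variable $\sqrt Ny/\tau$ converges in distribution to $\zeta$. As $\sqrt Nh_*/\tau=\theta/2$,
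$$\mathbb P\big(y\le(1-\gamma)h_*\big)=\Phi\big((1-\gamma)\theta/2\big)+o(1).$$

The vector $s^+$ depends only on $\nu$ and on the restriction of $A$ to $\mathcal T^+$. Given these, $\Lambda^+:=A^\top s^+$ is centered Gaussian in the $(p-1)$-dimensional complement of $\mathcal T^+$, with variance at most $N$ in each coordinate. Thus $\|\Lambda^+\|=O_P(\sqrt N)$.

By (3) and Lemmas 3.1 and 3.2, every KKT point satisfies
$$w-w^+=z+(h_*-y)\hat H+o_P(t_*^2),\qquad z\in\mathcal T_0,\quad\|z\|=o_P(t_*).$$
Here $\langle\Lambda,z\rangle=\langle\Lambda,(P_0-P_w)z\rangle=\|\Lambda\|\,o_P(t_*^2)$. Monotonicity of $\partial F$ gives $\langle\Lambda-\Lambda^+,w-w^+\rangle\ge0$, and therefore
$$(h_*-y)\langle X,\hat H\rangle\ge-o_P(t_*^2)(1+\|X\|).$$
On the event $y\le(1-\gamma)h_*$, divide by $h_*-y\ge c\gamma t_*^2$. $\square$

## 4. COUNTING THE KKT POINTS

We derive only upper bounds on expected numbers of KKT points. These suffice because the resulting bounds on probabilities add up to one.

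### 4.1. A Comparison with Linear Regression

Conditioning on the presence of a KKT pair leads to the following distributions. Fix $w$, $e$ and $s\in[-1,1]^N$ satisfying (9), (10) and $\|s\|^2\ge N-d$. Give $A(I-P_w)$ its conditional law given $\nu-Aw^\perp=e$, and put
$$\Lambda:=(I-P_w)A^\top s,\qquad X:=\Lambda/\sqrt N,\qquad E:=\langle\Lambda,\mathrm{II}_w\rangle.$$
Independently, let $\mathcal Z\subseteq\mathcal T_w$ be a random $k$-dimensional subspace whose law is invariant under the orthogonal maps of $\mathcal T_w$ that fix $v$. We call such a joint law *admissible*, and denote it by $\mathbb P_*$, with expectation $\mathbb E_*$. All estimates below are uniform over admissible laws. Let
$$\mu:=-\frac{\tau H}{2\sqrt N},\qquad T:=-2\langle\mu,X\rangle=\frac\tau N\langle\Lambda,H\rangle.$$

**Lemma 4.1.** *For all $j\ge1$,*
$$\mathbb E_*\|X\|^j\le\big(C(1+\theta+\sqrt j)\big)^j.\tag{12}$$
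*If $z$ is the sum of a normal vector at $w$ and a multiple of $H$, both of norm $O(1+\theta)$, then*
$$\log\mathbb E_*\exp\langle z,X\rangle=\tfrac12\|z\|^2+\langle z,\mu\rangle+o(1+\theta^2).\tag{13}$$
*In particular, $\log\mathbb E_*\exp(yT)=(y^2-y)\theta^2/2+o(1+\theta^2)$ for fixed $y\in\mathbb R$.*

*Proof.* If $h>0$, let $b:=Aw^\perp/h$. Given $e$, the $b_i$ are independent with densities $\Phi'(x)f(e_i+hx)/f_h(e_i)$. Completing the square gives
$$\mathbb E_*\exp(xb_i)=\exp(x^2/2)\,\frac{f_h(e_i+hx)}{f_h(e_i)}.$$
The columns of $A$ in the remaining normal directions are standard Gaussian and independent of $b$ and $e$. For a normal vector $z$ and $y:=\langle z,w^\perp\rangle/\sqrt N$, it follows that
$$\log\mathbb E_*\exp\langle z,X\rangle=\frac{\|s\|^2\|z\|^2}{2N}+\int_0^y\sum_is_i\psi_h(e_i+xs_i)\,dx.$$
This identity also holds if $h=0$.

Since $h\le Ct_*^2$, (2) bounds the right-hand side by $\|z\|^2/2+C(1+\theta)\|z\|$. Each of the $p$ normal coordinates of $X$ thus has Gaussian tails beyond $C(1+\theta)$, which gives (12).

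If $\|z\|=O(1+\theta)$, then $|y|\le t_*$ for large $n$. By (10), the integral is $(1+o(1))\sqrt N\langle z,w^\perp\rangle/\tau$. By (9) and (2), $\sqrt Nw^\perp/\tau=\mu+o(1+\theta)$. This proves (13) for normal $z$. The general case follows from $\|P_wH\|\le Ct_*\|H\|$. $\square$

The next lemma explains why only the mean curvature matters. Define the scaled reduced Hessian $W:=(\tau d/N)\,E|_{\mathcal Z}$.

**Lemma 4.2.** *We always have $\|W\|\le C(1+\theta)\|X\|$. For fixed $\gamma\in(0,1)$, large $n$ and $k\ge1$,*
$$\|W-TI_k\|\le C\gamma(1+\theta)\|X\|$$
*outside an event that depends only on $\mathcal Z$ and has probability at most $C^k\exp(-c\gamma^2d)$. The constants do not depend on $\gamma$.*

*Proof.* The first claim follows from (2). For the second, we may assume by invariance that $\mathcal Z=O\mathcal Z_0$, where $\mathcal Z_0$ is fixed and $O$ is a Haar distributed orthogonal map fixing $v$.

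For a unit vector $z\in\mathcal Z_0$, the mean of $\mathrm{II}_w(Oz,Oz)$ is a convex combination of $\mathrm{II}_w(v,v)$ and $(\operatorname{tr}\mathrm{II}_w-\mathrm{II}_w(v,v))/(d-1)$. By (9), it equals $H/d+o(1)$. Concentration on the unit sphere of $\mathcal T_w\cap v^\perp$ bounds the probability of a deviation $\gamma/2$ from $H/d$ by $C\exp(-c\gamma^2d)$.

Take a union bound over a $1/4$-net of the unit sphere of $\mathcal Z_0$ with at most $9^k$ points. Outside the resulting event, $\|\mathrm{II}_w(z,z)-H/d\|\le\gamma$ for all unit $z\in\mathcal Z$. The claim follows by taking the inner product with $(\tau d/N)\Lambda$. $\square$

**Proposition 4.3.** *Let $0\le k\le d$, and let $\chi(w,\Lambda,\mathcal Z)$ be a measurable indicator function. The number $Y$ of typical KKT pairs with defect $k$ and $\chi=1$ satisfies*
$$\mathbb EY\le\frac{\exp\big(o(1+\theta^2+k)\big)}{k!}\,\sup\mathbb E_*\big[\chi\,|\det W|\big]+\xi_k.\tag{14}$$
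*The supremum is over admissible laws. The error terms are uniform in $k$ and $\chi$, and $\sum_{k=0}^d\xi_k\to0$.*

*Proof.* Put $m:=d-k$.

*Step 1: an exact formula.* For any measurable weight $G\ge0$ depending on $w$, $s$ and the data, the map (4) satisfies
$$\mathbb E\sum_{\Psi(w,s_S)=0}G=\iint p_{\Psi(w,s_S)}(0)\ \mathbb E\big[G\,|\det\partial\Psi|\ \big|\ \Psi(w,s_S)=0\big]\,dw\,ds_S.$$
Here $dw$ is surface measure and $p_\Psi$ is the density of $\Psi$. The conditional law is obtained by restricting the continuous density of $(A,\nu)$ to the linear subspace $\Psi=0$. This form of the Kac-Rice formula is the coarea formula for the two projections of the manifold $\{(w,s_S,A,\nu)\mid\Psi=0\}$, cf. [2, Sec. 13.2]. We include the sign conditions on the residuals in $G$, and sum over $S$ and the signs.

For fixed $w$, choose an orthonormal tangent frame $(v,V)$, and put $a:=Av$ and $A':=AV$. The three objects $a$, $A'$ and $(e,A(I-P_w))$ are independent. In this frame,
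$$\Psi=(ta_S-e_S,\ s^\top a,\ A'^\top s).$$
The last block has density $(2\pi\|s\|^2)^{-(d-1)/2}$ at zero. Given that it vanishes, the columns of $A'_S$ are independent centered Gaussians with covariance
$$\Sigma:=I_m-s_Ss_S^\top/\|s\|^2\succ0.$$
Let $\beta:=a_S^\top\Sigma^{-1}a_S$. An $m\times m$ minor of $[a_S\ A_S']$ has mean square $(m-1)!\,\beta\det\Sigma$ if it contains the first column, and $m!\det\Sigma$ otherwise. By the Cauchy-Binet formula, $\det(A_SP_wA_S^\top)$ has conditional mean
$$\frac{(d-1)!}{k!}\,(\beta+k)\det\Sigma.$$
This also holds for $m=0$, with $\beta=0$.

Reweighting the law of $A'$ by this determinant preserves its invariance under right multiplication by orthogonal matrices. For typical $(w,s,e)$, the resulting law of $(\Lambda,\mathcal Z)$ is therefore admissible.

We collect the remaining integrations in a measure $\Pi_{m,t}$, defined by
$$\int G\,d\Pi_{m,t}:=\sum_{|S|=m}\ \sum_{s_{S^c}\in\{\pm1\}^{S^c}}\int_{[-1,1]^S}ds_S\int_{s^\top a=0}\frac{da}{\|s\|}\int de_{S^c}\ G\prod_{i\notin S}\mathbf 1\{s_i(ta_i-e_i)>0\}\prod_{i=1}^N\Phi'(a_i)f(e_i),$$
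where $e_S=ta_S$. This measure depends neither on $d$ nor on $\mathcal M$. With $L_h(e):=\prod_if_h(e_i)/f(e_i)$, formula (5) gives
$$\mathbb EY=\int_{\mathcal M}dw\int d\Pi_{m,t}\ \mathbf 1_{\rm typical}\,L_h(e)\,\frac{(d-1)!\,(\beta+k)\det\Sigma}{k!\,(2\pi\|s\|^2)^{(d-1)/2}}\ \mathbb E_*\big[\chi\,|\det E|_{\mathcal Z}|\big].\tag{15}$$

*Step 2: the linear problem.* Apply the same computation to unconstrained $L_1$ regression with an $N\times m$ Gaussian design, where $m\ge1$. Here $h=0$, $e=\nu$ and $E=0$. By convexity and the proof of Lemma 2.1, there is almost surely exactly one KKT pair, and its defect is zero. Let $\omega_m:=2\pi^{m/2}/\Gamma(m/2)$. In polar coordinates we obtain, for every $G\ge0$,
$$\int_0^\infty\omega_mt^{m-1}\,dt\int d\Pi_{m,t}\ G(e)\,\frac{(m-1)!\,\beta\det\Sigma}{(2\pi\|s\|^2)^{(m-1)/2}}=\mathbb EG(\nu).\tag{16}$$

We use this with $G:=\sup_{h\le h_0}L_h$, where $h_0:=2Kt_*^2$ bounds $h$ at typical points. For $h\le1$ we have $cf\le f_h\le Cf$. The derivative $\partial_hf_h(x)=\mathbb E[\zeta f'(x+h\zeta)]$ is bounded in modulus by $Cf(x)$, and tends to zero almost everywhere as $h\to0$. Hence $\mathcal I(h):=\int(\partial_hf_h)^2/f_h\to0$. The score $\partial_h\log f_h$ is centered under $f_h$, so the Cauchy-Schwarz inequality and (2) give
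$$\mathbb EG(\nu)\le1+\int_0^{h_0}\mathbb E|\partial_hL_h(\nu)|\,dh\le1+\int_0^{h_0}\sqrt{N\mathcal I(h)}\,dh=1+o(1+\theta).\tag{17}$$

*Step 3: the part of (15) with $\beta>\sqrt d$.* Write $w=(u,q(u))$ with $u=\rho\hat u$, $\|\hat u\|=1$ and $\rho\le2t_*$. By (3),
$$t^2=\rho^2+\|q\|^2-h^2=\rho^2+O(\rho^5).$$
Both $\|q\|^2$ and $h^2$ have radial derivative $O(\rho^3)$, so $\partial t/\partial\rho=1+O(\rho^2)$. The area factor $\det(I_p+Dq\,Dq^\top)^{1/2}$ is $1+O(\rho^2)$. Finally, $(\rho/t)^{d-1}\le\exp(Cd\,t_*^3)$, and $d\,t_*^3=o(1+\theta^2)$ by (2). Thus
$$dw\le\exp\big(o(1+\theta^2)\big)\,\omega_dt^{d-1}\,dt\,d\hat u,$$
where $d\hat u$ is the uniform probability measure.

On the present part, $m\ge1$ and $\beta+k\le\beta\exp(k/\sqrt d)$. The other factors in (15) and (16) have the ratio
$$\frac{\omega_d\,(d-1)!\,t^k}{\omega_m\,(m-1)!\,k!\,(2\pi\|s\|^2)^{k/2}}=\frac{t^k}{k!\,\|s\|^k}\prod_{j=m}^{d-1}\frac{\sqrt2\,\Gamma(j/2+1)}{\Gamma((j+1)/2)}\le\frac1{k!}\Big(\frac{t\sqrt d}{\|s\|}\Big)^k.$$
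The inequality holds because the $j$-th factor is the mean norm of a standard Gaussian vector in $\mathbb R^{j+1}$. At typical points, $t\sqrt d/\|s\|\le(1+o(1))\tau d/N$. Applying (16) and (17) for each $\hat u$ gives the first term of (14).

*Step 4: the part with $\beta\le\sqrt d$.* Here $\|a_S\|^2\le\sqrt d$ and $(\beta+k)\det\Sigma\le2d$.

For independent $a_i\sim\Phi'$ and $e_i\sim f_h$, the variable $a_i\operatorname{sign}(ta_i-e_i)$ has a continuous density bounded by $2\Phi'\le1$. A sum of $j$ independent variables with densities at most one has density at most $\sqrt{2/j}$ [18, Thm. 1.2]. Integrating first over the indices outside $S$, we obtain
$$\int\mathbf 1\{\beta\le\sqrt d\}\,L_h\,d\Pi_{m,t}\le\binom Nm(2\sup f)^m\,\frac C{\sqrt N}\,Q_m,$$
where $Q_m$ is the probability that a chi-squared variable with $m$ degrees of freedom is at most $\sqrt d$.

The typical points have total surface measure at most $(C/N)^{d/2}$. By (12) and (2), $\mathbb E_*|\det E|_{\mathcal Z}|\le(CNd)^{k/2}$. This part of (15) is therefore at most
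$$C^dN^{-d}\,\frac{d!\,N^m}{k!\,m!}\,(Nd)^{k/2}Q_m\le(2C)^d(d/N)^{k/2}Q_m=:\xi_k.$$
If $k\ge d/2$, then $(d/N)^{k/2}\le(d/N)^{d/4}$. Otherwise $m>d/2$, and the lower tail bound for the chi-squared law gives $Q_m\le(C/\sqrt d)^{d/4}$. Both bounds decay faster than any exponential in $d$, so $\sum_k\xi_k\to0$. $\square$

### 4.2. Proof of the Main Theorem

*Proof of Theorem 2.3.* Passing to subsequences, we may assume $\theta\to\theta_0\in[0,\infty]$. Put $\pi_0:=2\Phi(-\theta_0/2)$. Let $\mathcal E_0$ be the event that some KKT point has defect zero. Let $\mathcal E_+$ be the event that some local minimizer in $\mathcal M$ has positive defect. By Lemma 3.1, $\mathbb P(\mathcal E_0\cup\mathcal E_+)\to1$.

For $k\ge1$, let $Y_k$ count the typical local minimizers with defect $k$. It is bounded by (14) with $\chi=\mathbf 1\{W\succ0\}$. Note that $\chi|\det W|$ is the product of the positive parts of the eigenvalues of $W$.

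*Positive defect, $\theta_0<\infty$.* By Lemma 4.1, along any sequence of admissible laws, $T$ converges in distribution to $T_0:=\theta_0\zeta-\theta_0^2/2$, and all moments of $X$ stay bounded. For fixed $k$, Lemma 4.2 gives $W-TI_k\to0$ in probability. Hence
$$\limsup\mathbb EY_k\le\pi_k:=\mathbb E(T_0)_+^k/k!.\tag{18}$$
By (12), also $\mathbb EY_k\le(C\sqrt k)^k/k!+\xi_k$ for all $k\ge1$. So (18) may be summed over any set of indices.

Reweighting the law of $T_0$ by $\exp(T_0)$ gives the law of $T_1:=\theta_0\zeta+\theta_0^2/2$. Therefore
$$\pi_k=\mathbb E\Big[\exp(-(T_1)_+)\frac{(T_1)_+^k}{k!}\Big],\qquad\sum_{k\ge1}\pi_k=\mathbb P(T_1>0)-\mathbb P(T_0>0)=1-\pi_0.\tag{19}$$
With Lemma 3.2, this shows $\limsup\mathbb P(\mathcal E_+)\le1-\pi_0$. For $\theta_0=\infty$, that bound is trivial.

*Defect zero, $\theta_0>0$.* Lemmas 3.2 and 3.3, together with Proposition 4.3 for $k=0$, give
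$$\mathbb P(\mathcal E_0)\le\Phi\big(-(1-\gamma)\theta/2\big)+\exp\big(o(1+\theta^2)\big)\sup\mathbb P_*\big(\langle X,\hat H\rangle\ge-\gamma(1+\|X\|)\big)+o(1).$$
If $\theta_0<\infty$, then $\langle X,\hat H\rangle=T/\theta$ converges in distribution to $\zeta-\theta_0/2$, and $X$ is tight. Let first $n\to\infty$ and then $\gamma\to0$. Each of the two main terms contributes at most $\Phi(-\theta_0/2)$.

If $\theta_0=\infty$, take $\gamma=1/8$. Chernoff's bound in each normal coordinate and (13) give $\mathbb P_*(\|X-\mu\|>\theta/8)\le\exp(-c\theta^2)$. Since $\mu=-\theta\hat H/2$, inequality (11) fails outside this event for large $n$. So the right-hand side tends to zero.

In both cases $\limsup\mathbb P(\mathcal E_0)\le\pi_0$. For $\theta_0=0$, that bound is trivial.

*Parts (a) and (b).* The two upper bounds add up to one, so $\mathbb P(\mathcal E_0)\to\pi_0$ and $\mathbb P(\mathcal E_+)\to1-\pi_0$. Taking complements proves (a).

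Now let $\theta_0<\infty$, and let $\hat k$ be the defect of the chosen global minimizer. For each $k\ge0$, our bounds give $\limsup\mathbb P(\hat k=k)\le\pi_k$ and $\limsup\mathbb P(\hat k\ne k)\le1-\pi_k$. With (19), this proves (b).

*Part (c).* Let $\theta\to\infty$. Defect zero is excluded by (a). If $M$ is a large constant and $k\ge M\theta^2$, then (12) and (14) give
$$\mathbb EY_k\le(C\theta/\sqrt k)^k+\xi_k\le2^{-k}+\xi_k.$$
The sum of these bounds tends to zero.

Now let $1\le k<M\theta^2$ and fix $\gamma\in(0,1)$. The exceptional event of Lemma 4.2 is independent of $X$, and contributes at most $\exp(C\theta^2-c\gamma^2d)$ to (14). By (2), this is negligible even after summation over $k$. Outside that event, the eigenvalues of $W$ are at most $\bar T:=T+C\gamma\theta\|X\|$.

For $y\in[1/2,2]$ we have $\bar T_+^k/k!\le y^{-k}\exp(y\bar T)$. Bound $\|X\|$ by $\sqrt p$ times the largest of its $2p$ signed normal coordinates, and apply (13) to each of them. With $x:=2k/\theta^2$, the remaining contribution to (14) is at most
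$$\exp\Big(\frac{\theta^2}2\big(y^2-y-x\log y+C\gamma+o(1)\big)\Big).$$
The function $y^2-y-x\log y$ vanishes at $y=1$, with derivative $1-x$. Fix $\kappa\in(0,1)$. Choose one $y$ slightly above $1$ for all $x\ge1+\kappa$, and one slightly below $1$ for all $x\le1-\kappa$. For small $\gamma$, the bound is then $\exp(-c\theta^2)$, with $c$ depending on $\kappa$. There are at most $M\theta^2$ such values of $k$, so whp none of them occurs. $\square$

## 5. MIRRORING AND UNDESIRABLE DIVERGENCE

The *mirror problem* at $w$ is (1) with $\eta$ replaced by $2Aw-\eta$ [13, Def. 5.1]. A local minimizer is *stable under mirroring* if it is also a local minimizer of its mirror problem. The link between this property and convergence of the $L_1$ method is due to [4]. In our setting it takes the following form.

**Lemma 5.1.** *A local minimizer in $\mathcal M$ is stable under mirroring if and only if it is fully determined.*

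*Proof.* Mirroring changes the sign of $r(w)$. Hence $(w,-s)$ is a KKT pair of the mirror problem, with the same $S$ and $\mathcal Z$ and with Hessian $-E$. LICQ and strict complementarity are preserved. If $k=0$, the point is a local minimizer of both problems. If $k\ge1$, then $-E|_{\mathcal Z}\prec0$, which violates the second order necessary condition. $\square$

We next replace the $L_1$-norm by the pseudo Huber loss
$$\varphi_\delta(r):=\sum_i\Big(\sqrt{\delta^2+r_i^2}-\delta\Big).$$
Let $w_\delta$ be any global minimizer of the resulting problem. If $w_\delta\in\mathcal M$, put
$$s^\delta:=\nabla\varphi_\delta(r(w_\delta)),\qquad B_\delta:=A^\top\nabla^2\varphi_\delta(r(w_\delta))A\succ0,\qquad E_\delta:=\langle A^\top s^\delta,\mathrm{II}_{w_\delta}\rangle.$$
By [13, Thm. 4.5], SCP, SCQP and SQCQP share the local contraction or divergence rate
$$\alpha(\delta)=\max_{0\ne z\in\mathcal T_{w_\delta}}\frac{|E_\delta(z,z)|}{z^\top B_\delta z}.\tag{20}$$

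**Proposition 5.2.** *Under Assumption 1.1, for fixed $\delta>0$, whp $w_\delta\in\mathcal M$, and $\alpha(\delta)=O_P(\sqrt{n/N})$.*

*Proof.* Let $J_0:=\{i\mid|\nu_i|\le1\}$. There is $c_0>0$ such that $A_{J_0}^\top A_{J_0}\succeq2c_0NI$ whp. For a fixed set $J$, we have $\|A_J\|\le\sqrt{|J|}+\sqrt n+x$ with probability at least $1-\exp(-x^2/2)$. A union bound therefore gives $c_1>0$ such that, whp, $\|A_J\|^2\le c_0N$ for all $|J|\le c_1N$.

If $\|w\|\le\sqrt{c_1}/2$ and $\|A\|\le2\sqrt N$, at most $c_1N$ entries of $Aw$ exceed one in modulus. The other rows in $J_0$ have $|r_i(w)|\le2$. So, whp, the convex objective has Hessian at least $cNI$ throughout this ball.

Its gradient at $0$ is conditionally Gaussian given $\nu$, with norm $O_P(\sqrt{nN})$. Since $0$ is feasible, $\|w_\delta\|=O_P(t_*)$. The gradient is $\|A\|^2/\delta$-Lipschitz, so $\|E_\delta\|=O_P(\sqrt{nN})$. Now apply (20). $\square$

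**Theorem 5.3** (Divergence from accurate estimates). *Let Assumption 1.1 hold. With probability $1-2\Phi(-\theta/2)-o(1)$, the following hold simultaneously.*

1. *Every global minimizer of (1) has estimation error $(1+o(1))\,\tau\sqrt{d/N}$.*
2. *No local minimizer in $\mathcal M$ is stable under mirroring.*
3. *No sequence of SCP iterates with vertex solutions, from any initial guess, converges to a point at distance less than $R$ from the true parameter.*
4. *With the data held fixed, $\alpha(\delta)\to\infty$ as $\delta\to0$.*

*With probability $2\Phi(-\theta/2)-o(1)$, statement 1 holds, every local minimizer in $\mathcal M$ is stable under mirroring and attracts SCP locally quadratically, and $\alpha(\delta)\to0$ as $\delta\to0$.*

*Proof.* Except for the claims on $\alpha(\delta)$, this combines Theorem 2.3, Proposition 2.2 and Lemma 5.1.

Fix the data. The function $F$ is coercive, and $|\varphi_\delta(r)-\|r\|_1|\le N\delta$. So every sequence $\delta\to0$ has a subsequence along which $(w_\delta,s^\delta)$ converges to a KKT pair $(w,s)$, where $w\in\mathcal M$ is a global minimizer of (1). Along it, $E_\delta\to E$. The diagonal entries of $\nabla^2\varphi_\delta$ are
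$$\frac{\delta^2}{(\delta^2+r_i(w_\delta)^2)^{3/2}}=\frac{(1-(s^\delta_i)^2)^{3/2}}\delta.$$
With constants that depend on the data and on $w$, they are $O(\delta^2)$ for $i\notin S$. For $i\in S$ they are at least $c/\delta$, because $|s_i|<1$.

If $w$ has defect zero, then $A_S$ is injective on $\mathcal T_w$, and (20) gives $\alpha(\delta)=O(\delta)$.

If the defect is positive, choose unit vectors $z_\delta\in\mathcal T_{w_\delta}\cap\ker A_S$. Their limit points lie in $\mathcal Z$, where $E\succ0$. Hence $E_\delta(z_\delta,z_\delta)\ge c$ for small $\delta$, while $z_\delta^\top B_\delta z_\delta=O(\delta^2)$. Thus $\alpha(\delta)\to\infty$.

On each of the two events of Theorem 2.3(a), only one of these cases occurs. The limit is therefore the same for all subsequences. $\square$

**Example 5.4.** Take Example 1.2 with $N=\lfloor n^{3/2}\rfloor$. The maximum likelihood estimate has error about $n^{-1/4}$. For a fixed pseudo Huber loss, the contraction rate is $O_P(n^{-1/4})$. Nevertheless, whp the estimate lacks about $\sqrt n/2$ active constraints and fails the mirror test, and $\alpha(\delta)$ tends to infinity as $\delta\to0$. This is the reverse of the behavior seen for the one-parameter problem in [13, Ex. 4.7].

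## 6. CONCLUSIONS

Under Assumption 1.1, the single number $\theta=\tau\|H\|/\sqrt N$ determines the limiting probability that a constrained $L_1$ estimate is fully determined. It thereby governs local convergence of SCP and stability under mirroring. When the average curvature is bounded away from zero, these properties hold with probability tending to one if and only if $N/n^2\to\infty$. The estimate itself is accurate as soon as $N/n\to\infty$. The quadratic convergence result of [13] therefore does not cover typical accurate $L_1$ estimates in the range between these scales, and divergence there is no evidence of a poor estimate.

Our results concern full steps, and do not rule out convergence of trust region, proximal or second order variants. The proofs use the Gaussian design and the fixed codimension. Other designs, a growing number of constraints, and the smallest $\delta$ that restores convergence remain open.
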